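\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\fA{\mathfrak{A}}
\def\fF{\mathfrak{F}}
\def\eps{\varepsilon}
\def\lev{\mathop{\rm lev}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}
\title[Polylogarithmic Cholesky Updates for the Obstacle Problem]
{An Incomplete Cholesky Factorization with Polylogarithmic Update Cost
for the Obstacle Problem of Clamped Kirchhoff Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Each step of the primal-dual active set algorithm for the obstacle problem of clamped plates requires the solution of a linear system on the current inactive set. For a partition of unity method with $N$ quasi-uniform nodes, we show that an incomplete Cholesky factorization with a fixed ordering and a fixed sparsity pattern has relative accuracy $\eps$ for every active set. When a node enters or leaves the active set, the factor can be updated, and any one nodal value of the new approximate solution retrieved, in $O(\log N\log^6(N/\eps))$ exact arithmetic operations in the worst case. We also bound the cost of the sign tests, performed with a tolerance $\tau$, in terms of the logarithmic variation of the iterates. The results extend to linear finite elements on quasi-uniform meshes for uniformly elliptic second order problems in any fixed dimension. If in that case the stiffness matrix is an $M$-matrix, the entire active set iteration takes $N\,\mathrm{polylog}(N/\tau)$ operations, however many steps it needs.
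\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Consider a bounded polygonal domain $\O\subset\R^2$, a load $f\in L_2(\O)$ and an obstacle $\psi\in C(\bar\O)$ that is negative on $\partial\O$. The displacement of a clamped Kirchhoff plate above the obstacle minimizes
\begin{equation}\label{eq:OP}
 \frac12a(v,v)-(f,v)\qquad\text{over}\quad\{v\in H^2_0(\O):\,v\geq\psi\text{ in }\O\},
\end{equation}
where $a(v,w)=\int_\O D^2v:D^2w\,dx$ and $(\cdot,\cdot)$ denotes the $L_2(\O)$ inner product.

Brenner, Davis and Sung \cite{BDS14,BDS18} discretize \eqref{eq:OP} by a partition of unity method and apply the primal-dual active set (PDAS) algorithm \cite{HIK}. Each step involves the principal submatrix of the stiffness matrix that belongs to the inactive nodes, for which additive Schwarz preconditioners are analyzed in \cite{BDS18}. The experiments there need more than sixty steps on the finest meshes, and the Cholesky factors of the subdomain and coarse problems are computed anew in each step. The authors identify this as an expensive part of the computation. As the active set eventually changes very little, they suggest modifying the factors by the techniques of Davis and Hager \cite{DH99,DH05}.

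This raises the question of how much a change of the active set has to cost. Fixing the plate at one more node changes its displacement in the whole domain. The modification of an exact Cholesky factor is not local either: under nested dissection it passes through the dense block of the top separator, whose number of entries is of the order of the number $N$ of unknowns. We show that the cost becomes polylogarithmic once an arbitrarily small error $\eps$ is allowed. Our results are for quasi-uniform discretizations and exact arithmetic. With $\rho\approx\log(N/\eps)$, they are as follows.
\begin{itemize}
\item There are an ordering and a sparsity pattern with $O(N\rho^2)$ entries such that, for every active set, the incomplete Cholesky factorization exists and agrees with the matrix up to a factor $1\pm\eps$ in the sense of quadratic forms (Theorem~\ref{thm:IC}).
\item After a set-up of $O(N\rho^4)$ operations, a change of the status, the load or the obstacle at one node costs $O(\rho^6\log N)$ operations. The approximate displacement or contact force at any node then costs $O(\rho^4\log N)$ operations. These are deterministic worst case bounds, and the error does not accumulate (Theorem~\ref{thm:Dynamic}).
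\item The nodes that fail the PDAS sign test by more than a tolerance $\tau$ can be found without evaluating the whole iterate. The total cost is bounded in terms of the number of status changes and the variation of the iterates on a logarithmic scale (Theorem~\ref{thm:Sign}).
\item The same holds for linear elements and uniformly elliptic second order problems in $\R^d$, with exponents that depend on $d$, and the coefficient may be changed too (Theorem~\ref{thm:Second}). If the stiffness matrix is an $M$-matrix, the PDAS algorithm with tolerance $\tau$ runs in $N\,\mathrm{polylog}(N/\tau)$ operations from any initial active set. Subsequent increases of the load or the obstacle at single nodes have polylogarithmic amortized cost (Theorem~\ref{thm:Monotone}).
\end{itemize}

The last result should be compared with \cite{PH}, where the active set is shown to shrink by only one layer of nodes per step, and iteration counts of order $1/h$ are observed. In such examples an implementation that forms every iterate needs on the order of $N^{1+1/d}$ operations, even with an optimal linear solver. Fast solvers of other kinds are available for second order problems \cite{GK,CPW}, and a scalable nonlinear Schwarz method for \eqref{eq:OP} is given in \cite{Park}. These do not address the cost of a local change.

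The closest earlier work is that of Sch\"afer, Sullivan and Owhadi \cite{SSO}. The use of a colored fine-to-coarse block ordering for incomplete Cholesky factorization is due to them, and so is the complexity $O(N\rho^{2d})$ for a fixed elliptic problem. Their constants depend on the Lipschitz domain and on the homogeneity of the nodes, which an arbitrary active set does not respect. For the underlying exponential decay (cf.\ \cite{MP}) we use the additive Schwarz argument of Kornhuber, Peterseim and Yserentant \cite{KPY}. We make it uniform in the active set through an observation from \cite{BDS18}: the one-level Schwarz estimate is unaffected by active nodes. In our setting the coarse nodes that have not yet been eliminated act as additional active nodes, and then no coarse space is needed.

Minden, Damle, Ho and Ying \cite{MDHY} update hierarchical factorizations of integral operators by recomputing a few boxes on each level, as we do. Their polylogarithmic bound rests on assumptions about the attainable compression. Dynamic algorithms for graph Laplacians allow arbitrary edge insertions and deletions, which we do not, but for instance the planar algorithm in \cite{GHP} takes about $N^{1/2}\eps^{-2}$ operations per update. The idea of storing an iterate implicitly along a tree and searching for large relative changes comes from interior point methods \cite{DLY}, where it is realized by random sketches. We are not aware of an earlier proof, without compression assumptions, of update and query bounds that are polylogarithmic in both $N$ and $1/\eps$, for either the plate or the membrane.

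Sections~\ref{sec:PUM} and \ref{sec:PDAS} describe the discretization and the active set algorithm. The decay estimate is derived in Section~\ref{sec:Levels}. The factorization is analyzed in Section~\ref{sec:IC} and its modification in Section~\ref{sec:Update}. Section~\ref{sec:Sign} treats the sign test, Section~\ref{sec:Second} treats second order problems, and Section~\ref{sec:Conclusions} discusses what remains open.

\section{The Partition of Unity Discretization}\label{sec:PUM}
Distances between points are measured in the maximum norm, and $|v|$ is the Euclidean norm of a vector $v$. The generic positive constants $c$ and $C$, and those hidden in $O(\cdot)$ and $\approx$, are independent of the mesh size, the tolerances, the load, the obstacle and the active set. An operation is an arithmetic operation, a square root, a comparison or a memory access.

Let $V_h\subset H^2_0(\O)$ be the flat-top partition of unity space of \cite{BDS14,BDS18}. It has a nodal basis $\{\varphi_p:p\in\cN_h\}$ with $N\approx h^{-2}$ elements. We use only the following properties (cf.\ \cite[Section~2]{BDS18}). A square of side $h$ contains at most $C$ nodes, every point of $\O$ is within $Ch$ of a node, and $\varphi_p$ is supported within $Ch$ of $p$. Moreover
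\begin{alignat}{2}
 \|v\|_{L_2(\O)}^2&\approx h^2\sum_{p\in\cN_h}v(p)^2,\quad
 |v|_{H^2(\O)}\leq Ch^{-2}\|v\|_{L_2(\O)}&\qquad&\forall\,v\in V_h,\label{eq:L2}\\
 |\Pi_h\zeta|_{H^2(\O)}&\leq C|\zeta|_{H^2(\O)}&&\forall\,\zeta\in H^2_0(\O),\label{eq:Pi}
\end{alignat}
where $\Pi_h\zeta=\sum_p\zeta(p)\varphi_p$.

We identify $v\in V_h$ with its vector of nodal values and set
\[
 A_{pq}=h^2a(\varphi_p,\varphi_q),\qquad b_p=h^2(f,\varphi_p),\qquad \|v\|_A^2=v^\top Av.
\]
By \eqref{eq:L2} and the Poincar\'e--Friedrichs inequality, the eigenvalues of $A$ lie in $[ch^4,C]$.

For an integer $k\geq0$ and $\delta=2^kh$, let $\{\theta_j\}_{j\in\Z^2}$ be a smooth nonnegative partition of unity such that $\theta_j$ vanishes at distance $\geq\delta$ from $\delta j$ and $|\theta_j|_{W^i_\infty}\leq C\delta^{-i}$ for $i\leq2$. For a vector $v$ we write $\theta_jv$ for the vector with entries $\theta_j(p)v_p$.

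\begin{lemma}\label{lem:FE}
We have
\begin{equation}\label{eq:Split}
 \sum_j\|\theta_jv\|_A^2\leq C\big(\|v\|_A^2+16^{-k}|v|^2\big)\qquad\forall\,v\in V_h.
\end{equation}
If every point of $\O$ is within $C2^kh$ of a zero of $v$ in $\bar\O$, then also
\begin{equation}\label{eq:Poincare}
 16^{-k}|v|^2\leq C\|v\|_A^2.
\end{equation}
\end{lemma}
\begin{proof}
As in the proof of \cite[Theorem~5.1]{BDS18}, the product rule and \eqref{eq:Pi} give
\[
 \sum_j|\Pi_h(\theta_jv)|_{H^2(\O)}^2\leq C\big(|v|_{H^2(\O)}^2+\delta^{-2}|v|_{H^1(\O)}^2+\delta^{-4}\|v\|_{L_2(\O)}^2\big).
\]
Integration by parts yields $|v|_{H^1(\O)}^2\leq C\|v\|_{L_2(\O)}|v|_{H^2(\O)}$, and \eqref{eq:Split} follows from \eqref{eq:L2}.

For \eqref{eq:Poincare}, extend $v$ by zero to a function in $H^2(\R^2)$. Every point of $\R^2$ is then within $R=C2^kh$ of a zero. Tile the plane by closed squares $S$ of side $10R$. In each of them choose zeros within $R$ of the points with local coordinates $(R,R)$, $(9R,R)$ and $(R,9R)$. They span a triangle of area at least $16R^2$, and the linear interpolant of $v$ at its vertices vanishes. The Bramble--Hilbert lemma \cite{BS} gives $\|v\|_{L_2(S)}\leq CR^2|v|_{H^2(S)}$. We square this, sum over $S$ and use \eqref{eq:L2}.
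\end{proof}

\section{The Active Set Algorithm}\label{sec:PDAS}
In the discrete problem the constraint is imposed at the nodes. We write $\psi$ also for the vector of nodal values of the obstacle and put $r=b-A\psi$. The discrete solution is $\psi+w_*$, where
\[
 w_*\geq0,\qquad\lambda_*=Aw_*-r\geq0,\qquad w_*^\top\lambda_*=0.
\]

An active set $\fA\subset\cN_h$ determines a pair $(w,\lambda)$ through
\begin{equation}\label{eq:Aux}
 \lambda=Aw-r,\qquad w=0\ \text{ on }\fA,\qquad\lambda=0\ \text{ on }\cN_h\setminus\fA.
\end{equation}
Let $T$ be the diagonal matrix with $T_{pp}=0$ for $p\in\fA$ and $T_{pp}=1$ otherwise. Then $w$ is the solution of
\begin{equation}\label{eq:M}
 Mw=Tr,\qquad M=TAT+I-T^2.
\end{equation}
The vector
\[
 g=w+\lambda=(A+I)w-r
\]
contains the gap at each inactive node and the scaled contact force at each active node. A step of the PDAS algorithm switches the status of the nodes where $g<0$, and of the active nodes where $g=0$.

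An inexact solver cannot determine the sign of an arbitrarily small number. We therefore fix $\tau>0$ and define a \emph{PDAS step with tolerance $\tau$} to be the switching of a set $\fF$ such that
\begin{equation}\label{eq:Tolerance}
 \{p:\,g(p)<-\tau\}\subset\fF\subset\{p:\,g(p)<0\}.
\end{equation}
The algorithm stops when $\fF$ is empty. Here $g$ comes from the exact solution of \eqref{eq:Aux}. The active sets are thus those of the exact algorithm as long as no component of $g$ lies in $[-\tau,0]$.

\begin{lemma}\label{lem:Stop}
If the algorithm stops, then $\|w-w_*\|_A\leq C\tau\big(N/\lambda_{\min}(A)\big)^{1/2}$.
\end{lemma}
\begin{proof}
Write $w=w^+-w^-$ and $\lambda=\lambda^+-\lambda^-$ in terms of positive and negative parts, and let $e=w-w_*$. Then
\[
 (e+w^-)^\top(Ae+\lambda^-)=(w^+-w_*)^\top(\lambda^+-\lambda_*)=-\lambda_*^\top w^+-w_*^\top\lambda^+\leq0.
\]
Hence $\|e\|_A\leq\|w^-\|_A+\|\lambda^-\|_{A^{-1}}$, and the entries of $w^-$ and $\lambda^-$ are at most $\tau$.
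\end{proof}

\section{A Hierarchy of Nodes}\label{sec:Levels}
After a translation we have $\bar\O\subset[0,2^\ell h)^2$ with $\ell\geq1$ and $2^\ell\approx h^{-1}$. We give the node $p$ the position $x_p=p/h$. Let $\cN^0=\cN_h$. For $1\leq k\leq\ell$, choose $\cN^k\subset\cN^{k-1}$ with exactly one node in every half-open dyadic square of side $2^k$ that contains a node. The level $\lev(p)$ is the largest $k$ such that $p\in\cN^k$. This hierarchy does not depend on the active set.

With a view to Section~\ref{sec:Second}, we formulate what we need in dimension $d$. Let $\cI$ be a set of indices $p$ with positions $x_p\in[0,2^\ell)^d$ and levels $\lev(p)\in\{0,\dots,\ell\}$. We put $n=2^{d\ell}$ and write $|p-q|$ for the distance between $x_p$ and $x_q$. A symmetric matrix $M$ indexed by $\cI$ is \emph{admissible} with the constant $C_*\geq2$ if the following conditions hold.
\begin{itemize}
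\item[(A1)] For $0\leq k\leq\ell$, a dyadic cube of side $2^k$ contains at most $C_*$ indices of level $\geq k$.
\item[(A2)] $M_{pq}=0$ if $|p-q|>C_*2^{\min(\lev(p),\lev(q))}$.
\item[(A3)] The eigenvalues of $M$ lie in $[\mu,C_*]$, where $\mu=C_*^{-1}n^{-C_*}$.
\item[(A4)] If $0\leq k\leq\ell$ and $v$ vanishes at all indices of level $>k$, then $v=\sum_{j\in\Z^d}v_j$ with $\sum_j\|v_j\|_M^2\leq C_*\|v\|_M^2$. Here $v_j$ is supported within $C_*2^k$ of $2^kj$ and vanishes at every index of level $\geq k$ at which $v$ vanishes.
\end{itemize}
In statements about admissible matrices the constants depend only on $d$ and $C_*$. Note that $\#\cI\leq C_*n$, and that $d=2$ and $n\approx N$ for the plate.

\begin{lemma}\label{lem:Admissible}
For every diagonal matrix $T$ with entries in $[0,1]$, the plate matrix $M=TAT+I-T^2$ is admissible, with $C_*$ independent of $h$ and $T$.
\end{lemma}
\begin{proof}
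Conditions (A1) and (A2) hold by construction, and (A3) follows from
\begin{equation}\label{eq:MNorm}
 \|v\|_M^2=\|Tv\|_A^2+\sum_p(1-T_{pp}^2)v_p^2.
\end{equation}
In (A4) we take $v_j=\theta_jv$. If $k<\ell$, then $Tv$ vanishes on $\cN^{k+1}$, so that \eqref{eq:Poincare} applies to $Tv$. If $k=\ell$, it applies because $Tv$ vanishes on $\partial\O$. Since multiplication by $\theta_j$ commutes with $T$, we obtain $\sum_j\|Tv_j\|_A^2\leq C\|Tv\|_A^2$ from Lemma~\ref{lem:FE}. For the second term in \eqref{eq:MNorm} we use $\sum_j\theta_j^2\leq1$.
\end{proof}

We denote by $X[U,W]$ the submatrix of $X$ with rows in $U$ and columns in $W$. For $\gamma\geq0$ and a matrix whose rows and columns are indexed by subsets of $\cI$, let
\[
 \|X\|_{(\gamma)}=\sum_{p,q}|X_{pq}|\,e^{\gamma|p-q|}.
\]
This norm is submultiplicative, increases with $\gamma$ and dominates the spectral norm. It does not increase when we pass to a submatrix.

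\begin{lemma}\label{lem:Decay}
There is a constant $\gamma\in(0,1]$ with the following property. If $M$ is admissible, $0\leq k\leq\ell$ and $\{\lev<k\}\subset U\subset\{\lev\leq k\}$, then
\[
 \big\|M[U,U]^{-1}\big\|_{(\gamma2^{-k})}\leq Cn^2/\mu.
\]
\end{lemma}
\begin{proof}
Let $M_U=M[U,U]$, let $U_j$ consist of the indices of $U$ within $C_*2^k$ of $2^kj$, and let $I_j$ be the extension by zero from $U_j$ to $U$. Consider the one-level additive Schwarz preconditioner
\[
 B=\sum_jI_jM[U_j,U_j]^{-1}I_j^\top.
\]
The number $v^\top B^{-1}v$ is the minimum of $\sum_j\|v_j\|_M^2$ over all decompositions $v=\sum_jv_j$ with $v_j$ supported in $U_j$ \cite[Chapter~7]{BS}. Thus (A4) gives $\lambda_{\min}(BM_U)\geq1/C_*$. By (A2), the sets $U_j$ and $U_{j'}$ are uncoupled if $j$ and $j'$ are more than $3C_*$ apart. Hence $\lambda_{\max}(BM_U)\leq C_1$ for a constant $C_1\geq1$. Therefore
\[
 M_U^{-1}=\sum_{i\geq0}\big(I-C_1^{-1}BM_U\big)^iC_1^{-1}B.
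\]
The $i$-th term equals $M_U^{-1/2}(I-X)^iXM_U^{-1/2}$ with $X=C_1^{-1}M_U^{1/2}BM_U^{1/2}$. Its entries are therefore bounded by $\alpha^i/\mu$, where $\alpha=1-(C_*C_1)^{-1}$. They vanish for $|p-q|>3C_*(i+1)2^k$. The weighted norm of this term is at most $Cn^2\mu^{-1}\alpha^ie^{3C_*\gamma(i+1)}$, and it suffices to choose $\gamma$ such that $\alpha e^{3C_*\gamma}<1$.
\end{proof}

\section{An Incomplete Cholesky Factorization}\label{sec:IC}
Fix an integer $\rho\geq\max(C_*,\ell+1)$. A \emph{$k$-box} is a cube $Q=\rho2^k(j+[0,1)^d)$, $j\in\Z^d$, that meets $[0,2^\ell)^d$, and $3Q$ is the concentric half-open cube with three times its side. We number the classes of $j$ modulo $2$ from $0$ to $2^d-1$ and call this number the color of $Q$. For $0\leq k\leq\ell$ the \emph{stage} of $Q$ is
\[
 s(Q)=2^dk+\text{color of }Q.
\]
Let $J_Q$ be the set of indices of level $k$ in $Q$. These indices are also assigned the stage $s(Q)$. Let $R_Q$ be the set of indices in $3Q$ whose stage is larger than $s(Q)$. No other box of stage $s(Q)$ meets $3Q$. Condition (A1) implies that $m_Q=\#(J_Q\cup R_Q)$ satisfies
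\begin{equation}\label{eq:Size}
 m_Q\leq C\rho^d,\qquad\sum_Qm_Q\leq3^d\sum_{k=0}^\ell\#\{\lev\geq k\}\leq Cn.
\end{equation}

We order the indices box by box, with increasing stage. The columns $J_Q$ of the lower triangular matrix $L$ vanish outside the rows $J_Q\cup R_Q$ and are computed from
\begin{subequations}\label{eq:IC}
\begin{align}
 S_Q&=M[J_Q\cup R_Q,J_Q]-\sum_{s(Q')<s(Q)}L[J_Q\cup R_Q,J_{Q'}]\,L[J_Q,J_{Q'}]^\top,\label{eq:IC1}\\
 L[J_Q,J_Q]&=\text{Cholesky factor of }S_Q[J_Q,J_Q],\label{eq:IC2}\\
 L[R_Q,J_Q]&=S_Q[R_Q,J_Q]\,L[J_Q,J_Q]^{-\top}.\label{eq:IC3}
\end{align}
\end{subequations}
This is the incomplete Cholesky factorization for a prescribed pattern, which has $O(n\rho^d)$ entries by \eqref{eq:Size}.

\begin{theorem}\label{thm:IC}
There is a constant $C_\sharp$ such that, if $M$ is admissible, $0<\eps\leq1/2$ and $\rho\geq C_\sharp\log(n/\eps)$, then all the matrices $S_Q[J_Q,J_Q]$ are positive definite and
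\begin{equation}\label{eq:Spectral}
 (1-\eps)\,v^\top Mv\leq v^\top LL^\top v\leq(1+\eps)\,v^\top Mv\qquad\forall\,v.
\end{equation}
In particular this holds for the plate matrix \eqref{eq:M} and every active set.
\end{theorem}
\begin{proof}
There are $\bar s=2^d(\ell+1)$ stages. Let $U_s$, $J_s$ and $W_s$ be the sets of indices whose stage is $<s$, $=s$ and $\geq s$, respectively. At stage $s$ we use the decay rate
\[
 \gamma_s=\gamma\,2^{-s/2^d}.
\]
The loss of a fixed fraction of the rate at each stage will prevent earlier errors from being amplified. With $k=\lfloor s/2^d\rfloor$ we have
\begin{equation}\label{eq:Rates}
 \gamma_s\leq\gamma2^{-k}\qquad\text{and}\qquad\gamma_s-\gamma_{s+1}\geq c\,2^{-k}.
\end{equation}
By Lemma~\ref{lem:Decay}, (A2) and (A3), there is a number $\Gamma=Cn^2/\mu\geq1/\mu$ such that
\begin{equation}\label{eq:Gamma}
 \|M[U_s,U_s]^{-1}\|_{(\gamma_s)}\leq\Gamma,\qquad
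 \|M[U_{s+1},\cI]\|_{(\gamma_s)}\leq\Gamma\qquad(0\leq s<\bar s).
\end{equation}

We prove the following assertion by induction on $s$. The columns $L_s=L[\cI,U_s]$ are well defined, with positive diagonal entries, and there are symmetric matrices $E_0,\dots,E_{s-1}$ such that
\begin{itemize}
\item[(i)] every nonzero entry of $E_i$ has its row or its column in $J_i$;
\item[(ii)] $\|E_i\|_{(\gamma_{i+1})}\leq\eps/(\bar s\,\Gamma)$;
\item[(iii)] with $M_s=M+\sum_{i<s}E_i$, the matrix $S_s=M_s-L_sL_s^\top$ vanishes in the rows and columns $U_s$.
\end{itemize}
There is nothing to prove for $s=0$. Assume that the assertion holds for some $s<\bar s$. By (i), the matrices $S_Q$ of stage $s$ are submatrices of $S_s$. By (iii), $S_s[W_s,W_s]$ is the Schur complement of $M_s[U_s,U_s]$ in $M_s$. In particular
\[
 S_s[J_s,W_s]=M_s[J_s,W_s]-M_s[J_s,U_s]\,M_s[U_s,U_s]^{-1}M_s[U_s,W_s].
\]
From (ii) we have $\|M_s-M\|_{(\gamma_s)}\leq1/(2\Gamma)$. A Neumann series then shows that \eqref{eq:Gamma} holds for $M_s$ with $2\Gamma$ in place of $\Gamma$. Consequently
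\begin{equation}\label{eq:Schur}
 \|S_s[J_s,W_s]\|_{(\gamma_s)}\leq2\Gamma+8\Gamma^3\leq10\,\Gamma^3.
\end{equation}

Set $(E_s)_{pq}=(E_s)_{qp}=-(S_s)_{pq}$ if $p\in J_Q$ and $q\in W_s\setminus(J_Q\cup R_Q)$ for a box $Q$ of stage $s$, and let the other entries of $E_s$ be zero. For such a pair $q$ lies outside $3Q$, so that $|p-q|\geq\rho2^k$. It follows from \eqref{eq:Rates} and \eqref{eq:Schur} that
\[
 \|E_s\|_{(\gamma_{s+1})}\leq20\,\Gamma^3e^{-(\gamma_s-\gamma_{s+1})\rho2^k}\leq20\,\Gamma^3e^{-c\rho}.
\]
Since $\bar s$ and $\Gamma$ are bounded by $Cn^C$, this gives (ii) for $i=s$ if $C_\sharp$ is large enough.

The spectral norm of $M_{s+1}-M$ is now at most $\eps/\Gamma\leq\eps\mu$. Hence $M_{s+1}$ is positive definite, and so is its Schur complement $(S_s+E_s)[W_s,W_s]$. The columns $J_Q$ of this Schur complement are the columns of $S_Q$ extended by zero. Its leading block, indexed by $J_s$, is therefore block diagonal with the positive definite blocks $S_Q[J_Q,J_Q]$, and \eqref{eq:IC2}--\eqref{eq:IC3} is the exact elimination of $J_s$. This proves the assertion for $s+1$.

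For $s=\bar s$ we find $LL^\top=M_{\bar s}$. The spectral norm of $M_{\bar s}-M$ is at most $\eps\mu$, and \eqref{eq:Spectral} follows from (A3).
\end{proof}

From now on $\rho=\lceil C_\sharp\log(n/\eps)\rceil$, with $C_\sharp$ so large that $\rho\geq\max(C_*,\ell+1)$.

\begin{remark}\rm
For the plate, the row and the column of $M$ at an active node are unit vectors, and \eqref{eq:IC} passes this property on to $L$. Deleting them yields a preconditioner for the auxiliary systems of \cite{BDS18} with condition number at most $(1+\eps)/(1-\eps)$. Other choices of $T$ cover penalty and interior point methods: if $D\geq0$ is any diagonal matrix and $T=(I+D)^{-1/2}$, then $M=T(A+D)T$.
\end{remark}

\section{Modification of the Factorization}\label{sec:Update}
Let $M$ be admissible and let $\tilde r$ be a right-hand side (for the plate, $\tilde r=Tr$). Define $y$ and $z$ by $Ly=\tilde r$ and $L^\top z=y$, that is,
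\begin{align}
 y[J_Q]&=L[J_Q,J_Q]^{-1}\Big(\tilde r[J_Q]-\sum_{s(Q')<s(Q)}L[J_Q,J_{Q'}]\,y[J_{Q'}]\Big),\label{eq:Forward}\\
 z[J_Q]&=L[J_Q,J_Q]^{-\top}\big(y[J_Q]-L[R_Q,J_Q]^\top z[R_Q]\big).\label{eq:Backward}
\end{align}
We store $y$ but not $z$. The \emph{record} of a box $Q$ consists of the columns $J_Q$ of $L$, the vector $y[J_Q]$, and the products $L[R_Q,J_Q]L[R_Q,J_Q]^\top$ and $L[R_Q,J_Q]\,y[J_Q]$.

An index belongs to $R_{Q'}$ for at most $3^d$ boxes $Q'$ on each level. Each entry of the sums in \eqref{eq:IC1} and \eqref{eq:Forward} is thus a sum of $O(\ell)$ stored numbers. Since $\ell\leq\rho$, the record of $Q$ can be computed from the earlier records in $O(m_Q\rho^{2d})=O(\rho^{3d})$ operations. By \eqref{eq:Size}, all the records together take $O(n\rho^{2d})$ operations and $O(n\rho^d)$ storage.

A \emph{local change at $x\in[0,2^\ell)^d$} is a modification of entries $M_{pq}$ and $\tilde r_p$, with $x_p$ and $x_q$ within $C_*$ of $x$, after which $M$ is again admissible.

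\begin{lemma}\label{lem:Local}
A local change at $x$ does not affect the record of a $k$-box $Q$ with $\dist(x,Q)>2^{d+2}\rho2^k$.
\end{lemma}
\begin{proof}
Let $\delta_s=\rho+2\rho\sum_{0\leq i<s}2^{\lfloor i/2^d\rfloor}$. Then $\delta_{s(Q)}\leq2^{d+2}\rho2^k$ for a $k$-box $Q$. We show by induction on $s=s(Q)$ that the record is unaffected if $\dist(x,Q)>\delta_s$. The columns $J_Q$ of $M$ and the vector $\tilde r[J_Q]$ are unchanged, because $\delta_s\geq C_*$. An earlier $k'$-box $Q'$ contributes to \eqref{eq:IC1} or \eqref{eq:Forward} only if $3Q'$ meets $Q$. In that case
\[
 \dist(x,Q')\geq\dist(x,Q)-2\rho2^{k'}>\delta_s-2\rho2^{k'}\geq\delta_{s(Q')},
\]
and its record is unaffected by the induction hypothesis.
\end{proof}

The $k$-boxes with $0\leq k\leq\ell+1$ form a tree under inclusion, whose root is the only $(\ell+1)$-box. For a $k$-box $Q$ we define
\[
 Z_Q=\{p\in\cI:\ \lev(p)\geq k,\ \dist(x_p,Q)\leq2^{d+1}\rho2^k\},\qquad z_Q=z[Z_Q].
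\]
As in \eqref{eq:Size}, we have $\#Z_Q\leq C\rho^d$ and $\sum_Q\#Z_Q\leq Cn$. For the root, $Z_Q$ is empty.

\begin{lemma}\label{lem:Descent}
Let $P$ be the parent of the $k$-box $Q$. Then
\begin{equation}\label{eq:Transfer}
 z_Q=F_Qz_P+c_Q,
\end{equation}
where the matrix $F_Q$ and the vector $c_Q$ are determined by the records of the $k$-boxes within $2^{d+2}\rho2^k$ of $Q$. From these records the map \eqref{eq:Transfer} can be applied to a vector in $O(\rho^{2d})$ operations.
\end{lemma}
\begin{proof}
Formula \eqref{eq:Backward} expresses the value of $z$ at an index of level $k$ through values at indices of later stages within the distance $2\rho2^k$. Starting from $Z_Q$, after at most $2^d$ rounds of such substitutions only indices of level $\geq k+1$ remain. All the indices encountered are within $2^{d+1}\rho2^k+2^d\cdot2\rho2^k=2^{d+1}\rho2^{k+1}$ of $Q$, so the remaining ones belong to $Z_P$. The number of boxes involved is bounded, and each use of \eqref{eq:Backward} takes $O(\rho^{2d})$ operations.
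\end{proof}

We return to the plate. An \emph{elementary change} switches the status of one node $p$, or replaces $b_p$ or $\psi_p$ by a new value. We keep the letter $d$, which equals $2$ here, in the exponents.

\begin{theorem}\label{thm:Dynamic}
Let $0<\eps\leq1/2$, so that $\rho=O(\log(N/\eps))$. Start from any active set and any data. After a set-up of $O(N\rho^{2d})$ operations, and with $O(N\rho^d)$ storage, one can maintain under any sequence of elementary changes a factor $L$ that satisfies \eqref{eq:Spectral} and an implicitly stored vector $\hat w$ such that
\begin{equation}\label{eq:Error}
 \|\hat w-w\|_A\leq2\eps\|w\|_A,
\end{equation}
where $w$ is the solution of the current system \eqref{eq:Aux}. Each elementary change takes $O(\rho^{3d}\log N)$ operations. Any component of $\hat w$ or of $\hat g=(A+I)\hat w-r$ can be evaluated in $O(\rho^{2d}\log N)$ operations.
\end{theorem}
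\begin{proof}
By Lemma~\ref{lem:Admissible}, an elementary change is a local change of $M$ and $\tilde r=Tr$. By Lemma~\ref{lem:Local} it affects a bounded number of records on each of the $\ell+1=O(\log N)$ levels. We recompute these in the order of their stages. The result is exactly what a new set-up would produce, and so Theorem~\ref{thm:IC} applies regardless of the earlier changes.

Let $\hat w=Tz$. Since $z=(LL^\top)^{-1}Mw$ and $Tw=w$, it follows from \eqref{eq:MNorm} and \eqref{eq:Spectral} that
\[
 \|\hat w-w\|_A\leq\|z-w\|_M\leq\frac{\eps}{1-\eps}\|w\|_M\leq2\eps\|w\|_A.
\]
To evaluate $\hat w(p)$ and $\hat g(p)$, we apply \eqref{eq:Transfer} along the path from the root to the $0$-box $Q$ that contains $p$. The set $Z_Q$ contains $p$ and all the nodes coupled to it by $A$.
\end{proof}

\begin{remark}\rm
If several nodes are switched in one step, each affected record needs to be recomputed only once. Such a step never costs more than a constant times the set-up.
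\end{remark}

\section{A Fast Sign Test}\label{sec:Sign}
Testing the sign of $g$ at all the nodes would still take $N$ operations per step. We now show how to skip the regions where $g$ has hardly changed relative to its size. Define a metric on $\R$ by
\[
 \Delta_\tau(\xi,\eta)=\min\Big(1,\Big|\int_\xi^\eta\frac{d\zeta}{|\zeta|+\tau}\Big|\Big).
\]
Since $|\zeta|\leq|\xi|+|\zeta-\xi|$, the absolute value of the integral is at least $\log\big(1+|\eta-\xi|/(|\xi|+\tau)\big)$. Therefore
\begin{equation}\label{eq:Metric}
 \Delta_\tau(\xi,\eta)\geq\frac12\min\Big(1,\frac{|\eta-\xi|}{|\xi|+\tau}\Big).
\end{equation}

Consider a finite sequence of systems \eqref{eq:Aux} at the times $t=0,1,\dots$, with exact vectors $g_t$. Each system arises from the previous one by a nonempty batch of elementary changes, which may depend on the earlier output. Let $\cM$ be the total number of elementary changes, and let
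\[
 \cV=\sum_{t\geq1}\sum_{p\in\cN_h}\Delta_\tau\big(g_{t-1}(p),g_t(p)\big)
\]
be the \emph{logarithmic variation}. We scale the data so that $|b_p|\leq1$ and $|\psi_p|\leq1$ at all times.

\begin{theorem}\label{thm:Sign}
Let $0<\tau\leq1/2$. With $\rho=O(\log(N/\tau))$, one can maintain a list $\fF$ that satisfies \eqref{eq:Tolerance} at every time, using a total of
\begin{equation}\label{eq:Total}
 O\big(N\rho^{2d}+(\cM+\cV\log N)\,\rho^{3d}\log N\big)
\end{equation}
operations. In particular, \eqref{eq:Total} bounds the cost of any finite number of PDAS steps with tolerance $\tau$ that switch these lists.
\end{theorem}
\begin{proof}
Let $\sigma=1/(8(\ell+1))$. From $\|w\|_A^2=w^\top r$ and \eqref{eq:Error} we obtain
\begin{equation}\label{eq:gBound}
 |g_t|\leq CN^C\qquad\text{and}\qquad|\hat g_t-g_t|\leq C\eps N^C.
\end{equation}
We can thus choose $\eps$, with $\log(1/\eps)=O(\log(N/\tau))$, such that
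\begin{equation}\label{eq:gError}
 |\hat g_t-g_t|\leq\sigma\tau/4\qquad\text{for all }t.
\end{equation}

\emph{Step 1: the algorithm.}
For each node we store a possibly outdated value $\bar g(p)$ of $\hat g(p)$ and the weight $\omega_p=(|\bar g(p)|+\tau)^{-1}$. The list is
\[
 \fF=\{p:\,\bar g(p)<-\tau/2\}.
\]
By Lemma~\ref{lem:Descent}, $\hat g(p)$ is an affine function of $z_Q$ for every node $p$ in a box $Q$. Let $a_{Q,p}$ be its gradient. Besides the records, we store for each box the pair $(F_Q,c_Q)$, a reference vector $\bar z_Q$ and the matrix
\[
 G_Q=\sum_{p\in Q}\omega_p^2\,a_{Q,p}a_{Q,p}^\top .
\]
Here and below, sums over $p\in Q$ run over the nodes in $Q$. The matrix $G_Q$ has $O(\rho^d)$ rows. It is computed directly for a $0$-box, and otherwise as the sum of $F_{Q'}^\top G_{Q'}F_{Q'}$ over the children $Q'$ of $Q$.

After a batch of changes we update the records. We then \emph{mark} each $k$-box within $2^{d+4}\rho2^k$ of the location of a change, and recompute $(F_Q,c_Q)$ for the marked boxes. At time $0$ all boxes are marked. The parent of a marked box is marked. By Lemmas~\ref{lem:Local} and \ref{lem:Descent}, the pair $(F_Q,c_Q)$ of an unmarked box is unchanged, and so is the affine map from $z_Q$ to the values of $\hat g$ in $Q$.

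Next we \emph{visit} the root. A visit of a box $Q$ starts from the current vector $z_Q$ and proceeds as follows.
\begin{itemize}
\item[(a)] Set $\bar z_Q=z_Q$.
\item[(b)] If $Q$ is a $0$-box, set $\bar g(p)=\hat g(p)$ for its nodes, and revise their weights and their membership in $\fF$. Otherwise compute $z_{Q'}$ for each child $Q'$ from \eqref{eq:Transfer}, and visit $Q'$ if it is marked or if
\begin{equation}\label{eq:Test}
 (z_{Q'}-\bar z_{Q'})^\top G_{Q'}(z_{Q'}-\bar z_{Q'})>\sigma^2.
\end{equation}
\item[(c)] Recompute $G_Q$ and remove the mark of $Q$, if there is one.
\end{itemize}
Every marked box is visited, and a weight $\omega_p$ changes only during a visit of all the boxes that contain $p$. Hence all the matrices $G_Q$ are up to date afterwards.

Suppose an unmarked box $Q'$ is tested at time $t$ and was last visited at time $t'$. No box in its subtree has been marked or visited in between. The left-hand side of \eqref{eq:Test} therefore equals
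\begin{equation}\label{eq:Meaning}
 \sum_{p\in Q'}\omega_p^2\big(\hat g_t(p)-\hat g_{t'}(p)\big)^2,
\end{equation}
with the weights from the end of time $t'$.

\emph{Step 2: correctness.}
Fix a node $p$ and a time $t$. Let $t_0\leq t_1\leq\dots\leq t_{\ell+1}=t$ be the times of the latest visits of the boxes $Q_0\subset Q_1\subset\dots\subset Q_{\ell+1}$ that contain $p$. Then $\bar g(p)=\hat g_{t_0}(p)$. If $t_k<t_{k+1}$, the box $Q_k$ was tested but not visited at time $t_{k+1}$. By \eqref{eq:Meaning} we then have $\omega_p|\hat g_{t_{k+1}}(p)-\hat g_{t_k}(p)|\leq\sigma$. Summing over $k$ and using \eqref{eq:gError}, we find
\begin{equation}\label{eq:Invariant}
 |g_t(p)-\bar g(p)|\leq\tfrac14\big(|\bar g(p)|+\tau\big).
\end{equation}
Thus $\bar g(p)<-\tau/2$ implies $g_t(p)<-\tau/8$, while $\bar g(p)\geq-\tau/2$ implies $g_t(p)\geq-7\tau/8$. This proves \eqref{eq:Tolerance}.

\emph{Step 3: cost.}
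Let $Q$ have the parent $P$. Forming $(F_Q,c_Q)$ and $F_Q^\top G_QF_Q$ takes $O((1+\#Z_P)\rho^{2d})$ operations, and forming $G_Q$ for a $0$-box takes $O(\rho^{2d})$. Time $0$ therefore costs $O(N\rho^{2d})$. Each later visit, without its recursive calls, costs $O(\rho^{3d})$. There are $O(\cM\ell)$ visits of marked boxes after time $0$. Together with the updates of the records and of the pairs $(F_Q,c_Q)$, they cost $O(\cM\rho^{3d}\ell)$.

Suppose an unmarked box $Q$ is visited at time $t$, and its previous visit was at time $t'$. From \eqref{eq:gError}--\eqref{eq:Meaning} and $\omega_p\leq1/\tau$ we obtain
\[
 \sum_{p\in Q}\omega_p|g_t(p)-g_{t'}(p)|\geq\Big(\sum_{p\in Q}\omega_p^2\big(g_t(p)-g_{t'}(p)\big)^2\Big)^{1/2}\geq\frac\sigma2 .
\]
By \eqref{eq:Invariant} at time $t'$, we have $\omega_p\leq\frac54(|g_{t'}(p)|+\tau)^{-1}$. It follows from \eqref{eq:Metric} and the triangle inequality that
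\[
 \frac\sigma5\leq\sum_{p\in Q}\Delta_\tau\big(g_{t'}(p),g_t(p)\big)
 \leq\sum_{t'<i\leq t}\,\sum_{p\in Q}\Delta_\tau\big(g_{i-1}(p),g_i(p)\big).
\]
On a fixed level, different visits use disjoint sets of pairs $(i,p)$. There are thus at most $5\cV/\sigma$ visits of unmarked boxes on each level, and $O(\ell^2\cV)$ in total.
\end{proof}

\begin{remark}\label{rem:Pieces}\rm
Suppose the sequences $t\mapsto g_t(p)$ can be cut into monotone pieces, $\nu$ in total over all the nodes. By \eqref{eq:gBound}, each piece and the jump that follows it contribute $O(\log(N/\tau))$ to $\cV$. Hence $\cV\leq C\nu\log(N/\tau)$, whatever the number of steps.
\end{remark}

\section{Second Order Problems}\label{sec:Second}
Now let $\O\subset\R^d$ be a bounded polyhedral domain with a quasi-uniform simplicial mesh, and let $V_h\subset H^1_0(\O)$ be the linear finite element space, with $N\approx h^{-d}$ interior vertices as nodes. We take
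\[
 a(v,w)=\int_\O\kappa\nabla v\cdot\nabla w\,dx,\qquad
 A_{pq}=h^{2-d}a(\varphi_p,\varphi_q),\qquad b_p=h^{2-d}(f,\varphi_p),
\]
where $\kappa$ is a measurable symmetric matrix function with eigenvalues in a fixed interval $[\kappa_0,\kappa_1]\subset(0,\infty)$. The constants may depend on $d$, $\kappa_0$ and $\kappa_1$. The eigenvalues of $A$ lie in $[ch^2,C]$, and Section~\ref{sec:PDAS} applies without change. We define $\ell$, $x_p$ and $\theta_j$ as before.

For $d\geq2$, point values on a coarse set do not give a uniform Poincar\'e inequality in $H^1$. Averages do, but a change of basis to averages would destroy the diagonal form of $T$. We therefore adjoin the averages as extra unknowns, in the manner of the block averaging in \cite{Balaban}.

A \emph{$k$-cell} is the set of nodes in a dyadic cube of side $2^k$, provided this set is nonempty. For $1\leq k\leq\ell$, let $P_k$ be the orthogonal projection of $\R^N$ onto the vectors that are constant on each $k$-cell, and let $P_{\ell+1}=0$. For $0\leq k\leq\ell$ we have
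\begin{equation}\label{eq:SecondFE}
 \sum_j\|\theta_jv\|_A^2\leq C\big(\|v\|_A^2+4^{-k}|v|^2\big),\qquad
 |v-P_{k+1}v|\leq C2^k\|v\|_A.
\end{equation}
The first estimate holds because $\|v\|_A^2$ is equivalent to the sum of $(v_p-v_q)^2$ over the edges of the mesh, and $\theta_j$ varies by at most $C2^{-k}$ along an edge. For the second, extend $v$ by zero and enclose the simplices that touch a $(k+1)$-cell in a cube $D$ of side $C2^kh$. If $\bar v$ is the mean of $v$ over $D$, then the sum of $h^d(v_p-\bar v)^2$ over the cell is at most $C\|v-\bar v\|_{L_2(D)}^2\leq C4^kh^2|v|_{H^1(D)}^2$, and these cubes have bounded overlap. For $k=\ell$ we use $\lambda_{\min}(A)\geq ch^2$ instead.

Consider the vectors $\mathbf v=(v^0,\dots,v^\ell)$ with $v^0\in\R^N$ and $v^i$ in the range of $P_i$ for $i\geq1$. The coordinates of $v^0$ are indexed by the nodes, all of which now have level $0$. The coordinates of $v^i$ are taken with respect to the normalized indicator vectors of the $i$-cells. They have level $i$ and are placed at the centers of the corresponding cubes. With $M$ from \eqref{eq:M}, we define a symmetric matrix $\mathbf M$ by
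\begin{equation}\label{eq:Extended}
 \|\mathbf v\|_{\mathbf M}^2=\|v^0\|_M^2+\sum_{i=1}^\ell4^{-i}|e^i|^2,\qquad e^i=v^i-P_iv^{i-1}.
\end{equation}

\begin{lemma}\label{lem:Extended}
The matrix $\mathbf M$ is admissible, with $C_*$ independent of $h$ and of the active set, and dependent on $\kappa$ only through $\kappa_0$ and $\kappa_1$.
\end{lemma}
\begin{proof}
A half-open dyadic cube contains its own center and the center of at most one larger dyadic cube, which gives (A1). The $i$-th term of the sum in \eqref{eq:Extended} couples only indices of the levels $i-1$ and $i$ in a common cube of side $2^i$, which gives (A2). The upper bound in (A3) is clear. The lower bound follows from $|v^0|\leq Ch^{-1}\|v^0\|_M$ and
\begin{equation}\label{eq:Chain}
 |v^i|\leq|v^0|+|e^1|+\dots+|e^i|.
\end{equation}

For (A4), let $v^i=0$ for $i>k$, and let $\beta$ be the sum of $|e^i|$ over $1\leq i\leq\min(k+1,\ell)$. The Cauchy--Schwarz inequality gives $\beta\leq C2^k\|\mathbf v\|_{\mathbf M}$. If $k<\ell$, the nesting of the cells implies $0=v^{k+1}=P_{k+1}(v^0+e^1+\dots+e^{k+1})$. Thus $|P_{k+1}v^0|\leq\beta$, which is also true for $k=\ell$. By \eqref{eq:MNorm} and \eqref{eq:SecondFE},
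\begin{equation}\label{eq:ExtPoincare}
 |v^0|+\beta\leq|(I-P_{k+1})Tv^0|+|(I-T)v^0|+2\beta\leq C2^k\|\mathbf v\|_{\mathbf M}.
\end{equation}

Let $\chi_j$ be the indicator function of $2^k(j+[0,1)^d)$. We define $\mathbf v_j$ by $v_j^0=\theta_jv^0$ and, for $i\geq1$,
\[
 v^i_j=\begin{cases}P_iv^{i-1}_j+\chi_je^i&\text{if }i<k,\\ \chi_jv^k&\text{if }i=k,\\ 0&\text{if }i>k.\end{cases}
\]
These vectors add up to $\mathbf v$ and have the supports required in (A4). We insert them in \eqref{eq:Extended} and sum over $j$. By \eqref{eq:MNorm} and \eqref{eq:SecondFE}, the first term contributes at most $C(\|v^0\|_M^2+4^{-k}|v^0|^2)$. The terms with $i<k$ contribute exactly $\sum_{i<k}4^{-i}|e^i|^2$, and those with $i>k+1$ vanish. Minkowski's inequality and \eqref{eq:Chain} give $\sum_j|v_j^i|^2\leq(|v^0|+\beta)^2$ for every $i$, so the terms with $i=k$ and $i=k+1$ contribute at most $C4^{-k}(|v^0|+\beta)^2$. Now (A4) follows from \eqref{eq:ExtPoincare}.
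\end{proof}

\begin{theorem}\label{thm:Second}
Theorems~\ref{thm:Dynamic} and \ref{thm:Sign} hold for the discretization of this section in every fixed dimension $d$, where $L$ is the incomplete factor of $\mathbf M$. An elementary change may also replace the element matrix of one simplex by that of another coefficient with eigenvalues in $[\kappa_0,\kappa_1]$.
\end{theorem}
\begin{proof}
Take $\tilde r=(Tr,0,\dots,0)$. Each elementary change is a local change of $\mathbf M$ and $\tilde r$. The solution $\mathbf w$ of $\mathbf M\mathbf w=\tilde r$ minimizes $\frac12\|\mathbf v\|_{\mathbf M}^2-(Tr)^\top v^0$. Hence all its vectors $e^i$ vanish, its first component is $w$, and $\|\mathbf w\|_{\mathbf M}=\|w\|_A$. Let $z^0$ be the first component of $z=(LL^\top)^{-1}\tilde r$ and put $\hat w=Tz^0$. By Lemma~\ref{lem:Extended} and Theorem~\ref{thm:IC},
\[
 \|\hat w-w\|_A\leq\|z-\mathbf w\|_{\mathbf M}\leq2\eps\|w\|_A.
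\]
This is \eqref{eq:Error}, and the remaining parts of the two proofs apply verbatim.
\end{proof}

For $M$-matrices the monotonicity of the PDAS iterates (cf.\ \cite{HIK}) provides a priori bounds for $\cM$ and $\cV$.

\begin{theorem}\label{thm:Monotone}
In the setting of this section, assume that $A$ is fixed and $A_{pq}\leq0$ for $p\neq q$. Run the PDAS algorithm with tolerance $\tau\in(0,1/2]$ from any active set. Then repeat the following $m\geq0$ times: increase $b_p$ or $\psi_p$ at one node, and resume the algorithm. The increases need not be known in advance, and the entries of $b$ and $\psi$ are assumed to stay in $[-1,1]$. Then each run stops, with the error bound of Lemma~\ref{lem:Stop}, and the whole process can be carried out in
\[
 O\big((N+m)\log^2N\,\log^{3d+1}(N/\tau)\big)
\]
operations. After each run the solution is available in the implicit form of Theorem~\ref{thm:Dynamic}.
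\end{theorem}
\begin{proof}
Let $u=\psi+w$, so that $\lambda=Au-b$. Consider one PDAS step or one increase of the data. Denote the new quantities by primes, and let $e=u'-u$ and $U=\cN_h\setminus\fA'$. By \eqref{eq:Tolerance}, a node becomes active only if $w_p<0$, and inactive only if $\lambda_p<0$. Hence
\[
 e\geq0\quad\text{on }\fA',\qquad Ae=(b'-b)-\lambda\geq0\quad\text{on }U.
\]
The matrix $A[U,U]$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Since $A[U,\fA']\leq0$, we conclude that $e\geq0$ everywhere.

Fix a node $p$ and a maximal time interval in which $b_p$ and $\psi_p$ are constant. There are at most $N+m$ such pairs. In this interval $w_p$ is nondecreasing. Once $p$ has been active we have $w_p\geq0$, so it cannot be activated again after its release. The interval thus consists of at most three phases, in which $p$ is inactive, active and inactive. In the inactive phases $g(p)=w_p$ is nondecreasing. In the active phase $e_p=0$, and $g(p)=\lambda_p$ is nonincreasing because $\lambda'_p-\lambda_p=\sum_{q\neq p}A_{pq}e_q\leq0$.

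It follows that there are at most $2(N+m)$ switches, so each run stops and $\cM\leq3(N+m)$. Remark~\ref{rem:Pieces} with $\nu\leq3(N+m)$ gives $\cV\leq C(N+m)\log(N/\tau)$. We insert these bounds in \eqref{eq:Total}.
\end{proof}

\begin{remark}\rm
The sign condition on $A$ holds, for example, if $\kappa$ is scalar and no simplex has an obtuse dihedral angle. A single back substitution, at a cost of $O(N\rho^d)$ operations, produces all the nodal values of the final approximation.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
The modification of Cholesky factors suggested in \cite{BDS18} can be carried out for the global system at polylogarithmic cost per switched node, provided the exact factor is replaced by an incomplete factor in a multilevel ordering. The accuracy $\eps$ can be any fixed negative power of $N$, and no regularity of the active set is required.

For second order problems with $M$-matrices, this makes the total cost of the PDAS algorithm nearly linear although the number of steps depends on the mesh. We do not obtain that conclusion for the plate. There the bounds for the linear systems hold for all active sets, but we have not proved that the PDAS algorithm terminates, and we have no a priori bounds for $\cM$ and $\cV$. By Remark~\ref{rem:Pieces}, a nearly linear total cost would follow from a polylogarithmic bound on the average number of switches and monotone pieces per node.

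Our estimates are asymptotic and contain high powers of logarithms. We have not analyzed rounding errors or performed numerical experiments, so the problem size at which the method becomes faster than exact modification remains to be determined.

\end{document}
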